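# Conditional quantiles from smooth expectile curves: minimax rates and local polynomial estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Expectile curves are often estimated in order to be converted into quantiles. We find the statistical cost of this conversion without a location-scale assumption. Suppose that the expectile curves have Hölder smoothness $s$ in $d$ covariates and that the design density is bounded above and below. Suppose also that the conditional laws have bounded second moments and bounded (or $\beta$-Hölder) densities, bounded below near the target quantile. For independent observations, we determine the pointwise minimax rate for that quantile up to constants. If the quantile is bounded away from the conditional mean, the rate is $n^{-s/(2s+d)}$ exactly when $s>d$. Without this separation, the condition becomes $s>2d$. Below these thresholds the rate is polynomially slower. It is attained by local polynomial fitting in bands between estimated expectile curves, and a data-driven version loses at most a logarithmic factor. Local polynomial quantile regression with a deterministic bandwidth is polynomially slower in the worst case. Under an exponential moment condition, an integrated version of the upper bound extends to any class of expectile curves with polynomial uniform entropy.

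**Keywords** Bandwidth selection · Expectile regression · Local polynomial fitting · Minimax rate · Quantile regression

## 1 Introduction

A regression analysis that goes beyond the mean can describe the law of a response $Y$ given covariates $X$ through its quantiles or through its expectiles (Newey and Powell 1987). Either family determines the law. Expectiles are easier to fit and quantiles are easier to interpret, so it is common to fit the former and report the latter.

Efron (1991) made the conversion by counting observations below a fitted expectile. Yao and Tong (1996) developed this approach for local linear fitting. They used the fact that, in a location-scale model, the correspondence between the two kinds of levels does not depend on the covariate. Taylor (2008) applied the conversion to risk measurement, and Schulze Waltrup et al. (2015) recovered quantiles from a fine grid of expectiles. Adam and Gijbels (2022) studied local polynomial expectile regression of general degree. They stated the covariate-dependent correspondence between levels and, for location-scale models, used it to transfer bandwidths from quantile regression.

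This leaves a basic question. *If the expectile curves can be estimated at a certain rate because they are smooth, can the quantile curves be estimated at the same rate?* The correspondence does not settle this, because it involves differentiation in the level.

The rate results we know of make other assumptions. Stone (1980) and Chaudhuri (1991) assume smoothness of the curve being estimated. Zhao and Yang (2023) obtain minimax rates for both families in location-scale models with a known error density. Schmidt-Hieber and Zamolodtchikov (2024) impose smoothness on the conditional distribution.

We answer the question for Hölder classes. There are three main findings.

1. The conversion leaves the rate unchanged precisely when $s>d$ for quantiles separated from the mean, and precisely when $s>2d$ in general. No finite smoothness of the density in the response moves these thresholds.
2. The quantile curves can be much rougher than the expectile curves. With bounded densities, their smoothness can fall to $s/2$, and to $s/3$ at the mean. Above the thresholds they can nevertheless be estimated as if they had smoothness $s$.
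3. Local polynomial quantile regression does not attain the optimal rate, and neither does counting observations below an expectile curve. Our estimator attains it by using about $\log n$ bandwidths for a single quantile.

Several ingredients are borrowed. Smoothing in the response appears in Yu and Jones (1998). Telescoping over resolutions with decreasing variances is the principle of multilevel Monte Carlo (Giles 2008). We invert by rearrangement (Dette and Volgushev 2008; Chernozhukov et al. 2010) and select bandwidths by the method of Lepski (1991). The new ingredients are a decomposition along expectile curves and the perturbations which show that it is optimal.

Section 2 gives the identity on which the method rests, and Sect. 3 defines the estimator. The minimax results are in Sect. 4. Section 5 treats bandwidth selection, Sect. 6 covers general classes of curves, and Sect. 7 concludes. The longer proofs are in the Appendix.

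## 2 Expectiles and quantiles

Let $F(\cdot|x)$, $m(x)$ and $q_\alpha(x)$ be the conditional distribution function, mean and $\alpha$th quantile. The expectile $\tau_\omega(x)$ minimizes $\mathrm E[Q_\omega(Y-\theta)|X=x]$ over $\theta$, where $Q_\omega(y)=|\omega-\mathbb 1\{y\le0\}|y^2$. We index levels by $t=2\omega-1\in(-1,1)$ and write

$$e_t(x)=\tau_{(1+t)/2}(x),\qquad A(y|x)=\mathrm E\big[|Y-y|\,\big|\,X=x\big].$$

The first-order condition reads

$$e_t(x)=m(x)+tA(e_t(x)|x).\tag{1}$$

When $F(\cdot|x)$ is continuous, $A'=2F-1$. Hence the average of $F$ between two expectile curves depends only on those curves and the mean.

**Proposition 1** *Let $F(\cdot|x)$ be continuous, with finite second moment. For distinct nonzero levels $t,t'$, put $a_t=(e_t-m)/t$ and $D=(e_{t'}-e_t)/(t'-t)$. Then*

$$\int_0^1F\big((1-z)e_t(x)+ze_{t'}(x)\,\big|\,x\big)\,dz=\frac12+\frac1{2t'}\Big(1-\frac{a_t(x)}{D(x)}\Big).\tag{2}$$

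*Proof* By (1), $a_t=A(e_t)$. The left side is therefore $\frac12+\frac12(a_{t'}-a_t)/(e_{t'}-e_t)$. Now use $t'(a_{t'}-a_t)=(t'-t)(D-a_t)$. □

This is a finite-difference form of the inversion formula of Newey and Powell (1987, Theorem 1). It has two unstable operations: division by $t'-t$ and, near the mean, division by $t'$. They produce the two thresholds.

## 3 Local polynomial fitting in expectile bands

### 3.1 Decomposition into bands

Fix $\kappa\in(0,1/2)$ and an integer $N\ge0$. For $|t|\le1-2\kappa$, let $\sigma=1$ if $t\ge0$ and $\sigma=-1$ otherwise. Put

$$\eta_j=2^{-j},\qquad t_j=t+\sigma\kappa\eta_j,\qquad j\ge0.$$

These levels approach $t$ from the side facing away from the mean. Define smoothed indicators

$$R_j(x,y)=\int_0^1\mathbb 1\{y\le(1-z)e_{t_j}(x)+ze_{t_{j+1}}(x)\}\,dz.$$

Let $c_0,\dots,c_N$ be the Richardson extrapolation weights, determined by $\sum_lc_l=1$ and $\sum_lc_l2^{-li}=0$ for $1\le i\le N$. Set

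$$U_j=\sum_{l=0}^Nc_lR_{j+l},\qquad W_0=U_0,\qquad W_j=U_j-U_{j-1}\quad(j\ge1),$$

and $\theta_j(x)=\mathrm E[W_j(X,Y)|X=x]$. Under the assumptions below,

$$F(e_t(x)|x)=\sum_{j\ge0}\theta_j(x).$$

As $j$ grows, $\theta_j$ may become rougher. However, $W_j$ is nonzero only in a band of width $O(\eta_j)$, so its variance decreases. Each term should therefore have its own bandwidth.

### 3.2 The estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $X\in[-1,1]^d$. We estimate $q_\alpha(0)$. Write $|x|$ for the maximum norm, fix a degree $p$, and split the sample into two halves.

**Step 1.** On the first half, compute the local polynomial expectile fits with bandwidth $b$:

$$\hat e_t=\arg\min_{\deg P\le p}\sum_{|X_i|\le b}Q_{(1+t)/2}(Y_i-P(X_i)),\qquad |t|\le1-\kappa.$$

We keep the whole fitted polynomial.

**Step 2.** For $|t|\le 1-2\kappa$, define $\hat U_j$ and $\hat W_j$ by substituting these fits for the expectile curves. On the second half, regress $\hat W_j(X_i,Y_i)$ on polynomials of degree $p$ by least squares over $|X_i|\le h$. Let $\tilde\theta_j(h)$ be the fitted value at $0$, and put

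$$\hat G(t)=\sum_{j=0}^J\tilde\theta_j(h_j).$$

This estimates $G(t)=F(e_t(0)|0)$, the quantile level that corresponds to the expectile level $t$.

**Step 3.** With $T=1-2\kappa$, put

$$\hat t=-T+\int_{-T}^T\mathbb 1\{\hat G(t)<\alpha\}\,dt,\qquad \hat q=\hat e_{\hat t}(0).$$

The definitions remain meaningful if fitted curves cross. Section 5 specifies $b$, $J$ and $h_j$. The last two may depend on $t$.

## 4 Asymptotic results

For $s>0$, the norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorm, of exponent $s-\lceil s\rceil+1$, of the highest ones. The $C^0$ norm is the supremum norm, with no continuity required.

Fix $\alpha\in(0,1)$, $s>0$, $\beta\ge0$ and $B\ge1$, and put $\gamma=1+\beta$. For $\rho\in[0,1]$, let $\mathcal P(\rho)$ be the set of laws satisfying the following assumptions.

(A1) $X$ has a density between $1/B$ and $B$ on $[-1,1]^d$.

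(A2) For every $x$, $\mathrm E[Y^2|X=x]\le B$, and the conditional density satisfies $\|f(\cdot|x)\|_{C^\beta}\le B$.

(A3) $\|\tau_\omega\|_{C^s}\le B/\{\omega(1-\omega)\}$ for every $\omega\in(0,1)$.

(A4) $f(y|0)\ge1/B$ for $|y-q_\alpha(0)|\le1/B$, and $|q_\alpha(0)-m(0)|\ge\rho$.

Only (A3) imposes smoothness in $x$. Let $t^*$ be the level with $e_{t^*}(0)=q_\alpha(0)$. By Lemma 1 in the Appendix, we can choose $\kappa$, depending only on $\alpha$ and $B$, so that $|t^*|\le1-2\kappa$. We do so, and take $p\ge\lceil s\rceil-1$ and $N\ge\beta$.

Constants $c,C$, and those implied by $O$ and $\asymp$, do not depend on $n$, $j$, $t$ or the law. They do not depend on $\rho$ unless $\rho$ is declared fixed.

**Proposition 2** *Assume* (A2). *For $|t|\le1-2\kappa$, $j\ge0$ and all $x$:*

(i) *$|\mathrm E[U_j|X=x]-F(e_t(x)|x)|\le C\eta_j^\gamma$, and hence $|\theta_j(x)|\le C\eta_j^\gamma$.*

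(ii) *$|W_j|\le C$ and $\mathrm E[W_j^2|X=x]\le C\eta_j$.*

(iii) *If* (A3) *also holds, then for every $h\le1$ there is a polynomial of degree less than $s$ that approximates $\theta_j$ on $[-h,h]^d$ within*

$$\frac{Ch^s}{\eta_j(|t|\vee\eta_j)}.$$

*This remains true if each level entering $W_j$ is moved by at most $c\eta_j$.*

The rate comes from balancing these three bounds. Define

$$u_j=\Big\{\frac{\eta_j^{s-d}}{(\rho\vee\eta_j)^d}\Big\}^{1/(s+d)},\qquad S_J=\sum_{j=0}^Ju_j,\qquad v_J=\Big(\frac{S_J^{s+d}}{n^s}\Big)^{1/(2s+d)},$$

$$r_n(\rho)=\min_{J\ge0}\ (\eta_J^\gamma\vee v_J).\tag{3}$$

**Theorem 1** (a) *With the bandwidths of Sect. 5.1, which do not require knowledge of $\rho$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\rho\in[0,1]}\ \sup_{P\in\mathcal P(\rho)}P\{|\hat q-q_\alpha(0)|>Mr_n(\rho)\}=0.$$

(b) *Let $B$ be large enough in terms of $\alpha,s,\beta,d$. There is $c>0$ such that, for all large $n$, all $\rho\in[0,1]$ and every estimator $\tilde q$,*

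$$\sup_{P\in\mathcal P(\rho)}P\{|\tilde q-q_\alpha(0)|\ge cr_n(\rho)\}\ge1/4.$$

For fixed $\rho$, put $k=1$ if $\rho>0$ and $k=2$ if $\rho=0$. Then $u_j\asymp\eta_j^{(s-kd)/(s+d)}$, and (3) gives

$$r_n(\rho)\asymp\begin{cases}n^{-s/(2s+d)},&s>kd,\\ n^{-s/(2s+d)}(\log n)^{(s+d)/(2s+d)},&s=kd,\\ n^{-s/\{2s+d+(kd-s)/\gamma\}},&s<kd.\end{cases}\tag{4}$$

Because Theorem 1 is uniform in $\rho$, it also describes the transition as the quantile approaches the mean.

The usual methods are limited by the rate

$$\bar r_n=n^{-s/(2s+d+kd/\gamma)},$$

which is polynomially slower than (4) for all $s$, $d$ and $\beta$.

**Theorem 2** *Let $B$ be sufficiently large.*

(a) *Fix $\rho$ and define $k$ as above. Let $\tilde q$ be a local polynomial quantile regression estimator of any fixed degree, whose kernel is a bounded density supported in $[-1,1]^d$. For every deterministic bandwidth sequence $h\le1$ with $nh^d\to\infty$, there is $c>0$ such that*

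$$\liminf_{n\to\infty}\sup_{P\in\mathcal P(\rho)}P\{|\tilde q-q_\alpha(0)|\ge c\bar r_n\}\ge c.$$

(b) *Fix $\omega$, and let $k=2$ if $\omega=1/2$ and $k=1$ otherwise. Consider any estimator of $F(\tau_\omega(0)|0)$ that uses only the true curve $\tau_\omega$ and the pairs $(X_i,\mathbb 1\{Y_i\le\tau_\omega(X_i)\})$. For large $n$, its error is at least $c\bar r_n$ with probability at least $1/4$ under some law satisfying* (A1)–(A3).

In contrast with (b), the proof of Theorem 1 shows that $\hat G(2\omega-1)$, with $\kappa$ small enough, has error $O_P(r_n(|2\omega-1|))$.

**Table 1** Rates for one covariate and bounded densities ($d=1$, $\beta=0$)

| $s$ | Optimal, $\rho>0$ | $\bar r_n$, $\rho>0$ | Optimal, $\rho=0$ | $\bar r_n$, $\rho=0$ |
|---|---|---|---|---|
| 1 | $n^{-1/3}(\log n)^{2/3}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/5}$ |
| 2 | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/5}(\log n)^{3/5}$ | $n^{-2/7}$ |
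| 3 | $n^{-3/7}$ | $n^{-3/8}$ | $n^{-3/7}$ | $n^{-1/3}$ |

**Remark 1** The proof of Theorem 2 produces quantile curves with bumps of width $h$ and height of order $h^{s\gamma/(\gamma+k)}$. For $\beta=0$, this gives the exponents $s/2$ and $s/3$ mentioned in the Introduction. These bumps come from moving probability mass over a short distance in $y$. Such a change is easier to detect inside a narrow band than by counting all observations below a curve.

## 5 Bandwidth selection

### 5.1 Theoretical optimal bandwidths

Take $b=n^{-1/(2s+d)}$ and write $\varepsilon=n^{-s/(2s+d)}$. At level $t$, evaluate the quantities in (3) at $\rho=|t|$. Let $J$ be the first index with $\eta_J^\gamma\le v_J$, and put

$$\lambda=(nS_J)^{-s/(2s+d)},\qquad h_j=\lambda^{1/s}\{\eta_j^2(\rho\vee\eta_j)\}^{1/(s+d)},\qquad 0\le j\le J.\tag{5}$$

Substitution gives

$$\frac{h_j^s}{\eta_j(\rho\vee\eta_j)}=\lambda u_j,\qquad \frac{\eta_j}{nh_j^d}=\lambda^2S_Ju_j,\qquad \lambda S_J=v_J.\tag{6}$$

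Thus the bias bounds add up to $v_J$ and the variance bounds to $v_J^2$. Since $u_0=1$ and $v_J\le Cv_{J-1}$,

$$\eta_J^\gamma\asymp v_J\asymp r_n(\rho)\ge\varepsilon,\qquad h_j\le b\,\eta_j^{2/(s+d)}.\tag{7}$$

Also $nh_j^d\ge\eta_j/v_J^2\ge c/r_n(0)$, which grows polynomially. In the estimator, all bandwidths are rounded down to powers of two. This affects only constants.

### 5.2 Data-driven bandwidths

Put $\ell=\log n$. All candidate bandwidths are powers of two not exceeding $1$.

In Step 1, the candidates are those with $nb^d\ge\ell^2$. Choose the largest $b$ such that, for every smaller candidate $b'$,

$$\sup_{|t|\le1-\kappa}\ \sup_{|x|\le b'}|\hat e^{\,b}_t(x)-\hat e^{\,b'}_t(x)|\le\ell\,(nb'^d)^{-1/2}.$$

In Step 2, use all bands with $\eta_j\ge n^{-1/2}$. For band $j$, the candidates are those with $nh^d\eta_j\ge\ell^2$. Choose the largest $h$ such that, for every smaller candidate $h'$,

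$$|\tilde\theta_j(h)-\tilde\theta_j(h')|\le\ell^2\{\eta_j/(nh'^d)\}^{1/2}.$$

Truncate the selected estimate to $[-\ell\eta_j,\ell\eta_j]$. Step 3 is unchanged.

**Theorem 3** *Fix $p$ and $N$, and take $\kappa$ as in Sect. 4. For every $0<s\le p+1$ and $0\le\beta\le N$, this estimator satisfies Theorem 1(a) with $r_n(\rho)$ replaced by $(\log n)^6r_n(\rho)$. It uses none of $s$, $\beta$ and $\rho$.*

## 6 General classes of expectile curves

With several covariates, expectile curves are often given additional structure, as in Sobotka and Kneib (2012). The decomposition of Sect. 3.1 still applies. Let $X$ now take values in any measurable space. Fix $\kappa\in(0,1/2)$ and consider the loss

$$\mathcal L(\hat F,F)=\int\int_{\tau_\kappa(x)}^{\tau_{1-\kappa}(x)}|\hat F(y|x)-F(y|x)|\,dy\,P_X(dx).$$

**Theorem 4** *Assume* (A2) *and $\mathrm E[\exp(|Y|/B)|X=x]\le B$ for all $x$. Suppose that $\tau_\omega\in\mathcal G$ for $\kappa/2\le\omega\le1-\kappa/2$, where $\mathcal G$ has supremum-norm $\delta$-nets of log-cardinality at most $H\delta^{-\xi}$ for $0<\delta\le1$, with $\xi>0$. There is an estimator, depending on $\mathcal G$ and these constants, such that*

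$$\mathrm E\,\mathcal L(\hat F,F)\le C(\log n)^2\,n^{-1/\{2+\xi+(\xi-1)_+/\gamma\}}.$$

*If $\mathcal G$ is a sufficiently large $C^s$ ball on $[-1,1]^d$, $\xi=d/s$, and $B$ is sufficiently large, the minimax risk is at least a constant times this power of $n$.*

For additive expectile curves with $C^s$ components in a fixed number of covariates, $\xi=1/s$. When $s\ge1$, the conditional distribution is thus estimable under $\mathcal L$ at the univariate rate $n^{-s/(2s+1)}$, up to logarithms. No additivity of the quantile curves is assumed.

## 7 Further discussion and conclusion

The two directions of conversion behave differently. An expectile is a Lipschitz function of the quantile function in $L^1(0,1)$ (Bellini et al. 2014). Any rate for that function therefore passes to the expectiles. Theorem 1 shows when the reverse passage preserves the rate, and what is lost otherwise. The point where a quantile meets the mean is singular. For $d<s<2d$, such a quantile is polynomially harder to estimate than one separated from the mean.

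Outside location-scale models, the correspondence between levels does not justify using the same bandwidth for an expectile and its matching quantile. The two curves can have different smoothness, and smoothing the quantile curve directly loses information.

Our results concern independent observations and non-extreme levels. We have not optimized the constants or the logarithmic factors in Theorems 3 and 4, and we make no claim about performance at moderate sample sizes.

## Appendix

The proofs use two elementary lemmas, proved in Sect. A.6. We also use the following consequence of $f\le B$:

(L) Moving the curves in $R_j$, $U_j$ or $W_j$ by at most $\delta$ at a point $x$ changes its conditional mean at $x$ by at most $C\delta$.

### A.1 Proof of Proposition 2

(i) By (A2) and Lemma 1, the function

$$\Psi(\eta)=\int_0^1F\big((1-z)e_{t+\sigma\kappa\eta}(x)+ze_{t+\sigma\kappa\eta/2}(x)\,\big|\,x\big)\,dz$$

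is bounded in $C^\gamma[0,1]$, and $\Psi(0)=F(e_t(x)|x)$. We have $\mathrm E[U_j|X=x]=\sum_lc_l\Psi(2^{-l}\eta_j)$. The weights cancel all nonconstant terms of the Taylor polynomial of $\Psi$, whose degree is $\lceil\beta\rceil\le N$.

(ii) Boundedness is clear. For $j\ge1$, $W_j(x,y)$ vanishes unless $y$ lies between $e_{t_{j-1}}(x)$ and $e_{t_{j+N+1}}(x)$. By Lemma 1, this interval has length $O(\eta_j)$.

(iii) Write $\eta=\eta_j$. The function $\theta_j$ is a fixed linear combination of expressions (2). In each, the two levels differ by an amount of order $\eta$ and have absolute values of order $|t|\vee\eta$. Both facts survive the stated perturbation of the levels.

Let $a$ and $D$ be the functions in one such expression. Lemma 1 and (A3) give

$$|a|\le C,\qquad c\le D\le C,\qquad \|a\|_{C^s}+\|D\|_{C^s}\le C/\eta.$$

Rescale by $x=\eta^{1/s}z$, $|z|\le1$. Both functions then have bounded supremum norm and bounded highest Hölder seminorm, hence bounded $C^s$ norm. The same holds for $a/D$.

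For $h\le\eta^{1/s}$, Taylor's theorem approximates $a/D$ on $[-h,h]^d$ within $Ch^s/\eta$. For larger $h$, the zero polynomial does so. The remaining factor in (2) is at most $C/(|t|\vee\eta)$. □

### A.2 Proof of Theorem 1

**Upper bound.** Condition on the first half of the sample and on all design points. By Lemma 2, we may restrict attention to its design event and to $Z_b\le M_0$. The excluded probability is at most $C/M_0^2+o(1)$. In this part, constants may depend on $M_0$. Fix $t$.

*Step 1: each fitted curve follows a nearby true curve.* Put $\Delta_u=\hat e_u-e_u$. Lemma 2, Markov's inequality for polynomials and Taylor's theorem give, for $|x|\le b$ and $|u|\le1-\kappa$,

$$|\Delta_u(x)|\le C\varepsilon,\qquad |\Delta_u(x)-\Delta_u(0)|\le C\varepsilon(|x|/b)^{s\wedge1}.$$

Define $t_j'$ by $e_{t_j'}(0)=\hat e_{t_j}(0)$. For large $n$, Lemma 1 shows that it exists and that $|t_j'-t_j|\le C\varepsilon$.

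On compact sets of levels, $u\mapsto e_u(x)-e_u(0)$ is $O(|x|^{s\wedge1})$ and has a uniformly Lipschitz derivative. Put $\zeta=(s\wedge1)/2$. Comparing this derivative with a difference quotient of step $c|x|^\zeta$ gives

$$|\partial_ue_u(x)-\partial_ue_u(0)|\le C|x|^\zeta.$$

Consequently,

$$\hat e_{t_j}(x)-e_{t_j'}(x)=\Delta_{t_j}(x)-\Delta_{t_j}(0)-\int_{t_j}^{t_j'}\{\partial_ue_u(x)-\partial_ue_u(0)\}\,du=O\big(\varepsilon(|x|/b)^\zeta\big).\tag{A.1}$$

*Step 2: bias.* Let $\bar\theta_j(x)$ be the conditional mean of $\hat W_j$ given $X=x$. Call $j$ wide if $\eta_j\ge C_1\varepsilon$, where $C_1$ is sufficiently large.

For wide $j$, Proposition 2(iii) applies with the levels $t_i'$. Together with (A.1), (L), (6) and the least squares weights of Lemma 2, it gives

$$|\mathrm E\tilde\theta_j(h_j)-\bar\theta_j(0)|\le C\lambda u_j+C\varepsilon(h_j/b)^\zeta.$$

By (6) and (7), these bounds sum to $O(v_J)$.

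Since $\eta_J\ge\eta_J^\gamma\ge c\varepsilon$, only boundedly many $j\le J$ are not wide. For each of them, $|\bar\theta_j|\le C\varepsilon$ on the window, so the bias is $O(\varepsilon)$. Finally, telescoping, (L) and Proposition 2(i) give

$$\sum_{j\le J}\bar\theta_j(0)=\mathrm E[\hat U_J|X=0]=G(t)+O(\varepsilon+\eta_J^\gamma).$$

*Step 3: variance.* For $j\ge1$ and $|x|\le b$, the variable $\hat W_j(x,y)$ vanishes unless

$$c\eta_j-C\varepsilon\le\sigma(y-e_t(x))\le C\eta_j+C\varepsilon.$$

Thus its conditional second moment is $O(\eta_j)$ for $j\le J$. Moreover, only boundedly many of $\hat W_0,\dots,\hat W_J$ are nonzero at any $(x,y)$. Apply the Cauchy–Schwarz inequality to the contribution of each observation to obtain

$$\operatorname{Var}\hat G(t)\le C\sum_{j\le J}\frac{\eta_j}{nh_j^d}\le Cv_J^2.$$

We have shown, without using (A4), that

$$\mathrm E\{\hat G(t)-G(t)\}^2\le Cr_n(|t|)^2.\tag{A.2}$$

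*Step 4: inversion.* From (3), $r_n$ is nonincreasing and $r_n(\rho/2)\le2r_n(\rho)$. We also have

$$r_n(\rho)\ge\frac{c\,r_n(0)}{1\vee\{\rho/r_n(0)\}}.\tag{A.3}$$

To see this, let $J_0$ be the index of Sect. 5.1 for $\rho=0$. If $J\le J_0$, then $\eta_J^\gamma\ge cr_n(0)$. If $J>J_0$, then

$$v_J(\rho)\ge v_{J_0}(\rho)\ge v_{J_0}(0)/\{1\vee(\rho/\eta_{J_0})\},$$

and $\eta_{J_0}\ge cr_n(0)$. This proves (A.3).

By (A4), Lemma 1 and monotonicity, $|G(t)-\alpha|\ge c|t-t^*|$. The definition of $\hat t$, Chebyshev's inequality and (A.2) now give

$$\mathrm E|\hat t-t^*|\le C\int_{-T}^T\min\Big\{1,\frac{r_n(|t|)^2}{(t-t^*)^2}\Big\}\,dt.$$

The region $|t|\ge|t^*|/2$ contributes at most $Cr_n(|t^*|)$. The remaining region, if nonempty, contributes at most $C\min\{|t^*|,r_n(0)^2/|t^*|\}$. By (A.3), this is also $O(r_n(|t^*|))$.

Since $|t^*|\ge c\rho$ and $|\hat q-q_\alpha(0)|\le C(\varepsilon+|\hat t-t^*|)$, the conditional expected error is $O(r_n(\rho))$. Apply Markov's inequality, and let $n$, $M$ and $M_0$ tend to infinity in that order. This proves (a).

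**Lower bound.** Let $X$ be uniform.

*Step 1: laws with prescribed expectiles.* Let $f_0$ be a centred mixture of two normal densities with unit variances and bounded means. Write $F_0$, $A_0$ and $e^0_t$ for its associated functions, and put $a^0(t)=A_0(e_t^0)$.

Let $g$ be smooth, supported in a fixed compact subinterval of $(-1,1)$, and sufficiently small in $C^{2+\beta}$. Put $a=a^0+g$. Then $t\mapsto ta(t)$ has positive derivative. The curve $t\mapsto(ta(t),a(t))$ is therefore the graph of a function $A$, which equals $A_0$ outside a fixed compact set. At $y=ta(t)$,

$$A'(y)=\frac{a'}{a+ta'},\qquad A''(y)=\frac{aa''-2a'^2}{(a+ta')^3}.\tag{A.4}$$

Set $f=A''/2$. By (A.4) and the smoothness of $f_0$,

$$|f(ta(t))-f_0(ta(t))|\le C(|g|+|g'|+|g''|)(t).$$

Hence $f\ge f_0/2$ when $g$ is small enough. Formula (A.4) also gives $\|f\|_{C^\beta}\le C$.

As $A-A_0$ has compact support, integration by parts shows that $f$ has mass one and mean zero, and that $\int|z-y|f(z)\,dz=A(y)$. By (1), its expectiles are exactly

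$$e_t=e_t^0+tg(t).\tag{A.5}$$

Poincaré's inequality gives

$$\int(f-f_0)^2/f_0\le C\int g''(t)^2\,dt.\tag{A.6}$$

Finally, suppose that $g(t_0)=0$. Then the expectile $y_0=e^0_{t_0}$ is unchanged. The first expression in (A.4) has derivative $a/(a+ta')^2\asymp1$ with respect to $a'$. Therefore

$$F(y_0)-F_0(y_0)\ \text{ has the same sign and order as }\ g'(t_0).\tag{A.7}$$

*Step 2: the two hypotheses.* Consider $(1-w)N(0,1)+wN(\mu,1)$, with $\mu$ large in terms of $\alpha$. Its $\alpha$th quantile minus its mean is negative at $w=(1-\alpha)/2$ and exceeds $1$ at $w=1-\alpha/2$. By continuity and centring, we can choose $f_0$ with $\alpha$th quantile $y_0=\rho$. The corresponding level satisfies $0\le t_0\le C\rho$ and $t_0\le1-c$.

Under $P_0$, let $Y$ have density $f_0$ independently of $X$. Take a smooth $\phi$, supported in a small interval around zero, with $\phi(0)=0$ and $\phi'(0)=-1$. Take a smooth $\chi$, supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$. Compute $J,\lambda,h_j$ as in Sect. 5.1 at the given $\rho$, without rounding. Define $P_1$ by applying Step 1, for each $x$, to

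$$g(t,x)=c_*\lambda\sum_{j=0}^Ju_j\eta_j\,\phi\Big(\frac{t-t_0}{\eta_j}\Big)\chi\Big(\frac{x}{h_j}\Big),$$

where $c_*>0$ is small.

By (6) and (7), $\|g(\cdot,x)\|_{C^{2+\beta}}\le Cc_*v_J\eta_J^{-\gamma}\le Cc_*$, so Step 1 applies. On the support of the $j$th term, $|t|\le C(\rho\vee\eta_j)$. Thus (6) gives

$$\|tg(t,\cdot)\|_{C^s}\le Cc_*\sum_j\Big|\phi\Big(\frac{t-t_0}{\eta_j}\Big)\Big|\le Cc_*\sum_{j:\,\eta_j\ge|t-t_0|}\frac{|t-t_0|}{\eta_j}\le Cc_*.$$

Together with (A.5) and $|e^0_t|\le C/(1-|t|)$, this verifies (A3).

We have $g(t_0,0)=0$ and $\partial_tg(t_0,0)=-c_*v_J$. By (A.7) and boundedness of the density, $q_\alpha(0)\ge\rho+cc_*v_J$ under $P_1$. Both laws therefore belong to $\mathcal P(\rho)$ when $B$ is large.

*Step 3: their distance.* The functions $\eta_j^{-1/2}\phi''((t-t_0)/\eta_j)$ have pairwise inner products $O(2^{-|i-j|/2})$. Their Gram matrix thus has bounded operator norm. By (A.6) and (6),

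$$\mathrm{KL}(P_1^n,P_0^n)\le Cc_*^2\,n\lambda^2\sum_{j\le J}\frac{u_j^2h_j^d}{\eta_j}=Cc_*^2\sum_{j\le J}\frac{u_j}{S_J}=Cc_*^2.$$

For small $c_*$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator then errs by at least half the difference of the quantiles with probability at least $1/4$. This proves (b). □

### A.3 Proof of Theorem 2

Define $\eta$ and $h_*$ by $\eta^\gamma=\bar r_n$ and $h_*^s=\eta^{\gamma+k}$. Then $nh_*^d\bar r_n^2=1$. Keep $P_0$ as above, and construct $P_1$ from

$$g(t,x)=c_*\eta^{1+\gamma}\phi((t-t_0)/\eta)\,\chi(x/h_*).$$

When $k=2$, we have $t_0=0$, so $|t|\le\eta$ on the support. For either value of $k$, it follows that $\|tg(t,\cdot)\|_{C^s}$ and $\|g(\cdot,x)\|_{C^{2+\beta}}$ are $O(c_*)$. Hence $P_1\in\mathcal P(\rho)$.

By (A.7), $F(y_0|x)-F_0(y_0)$ is $O(c_*\bar r_n)$, vanishes for $|x|>h_*$, and has exactly that order at $x=0$. In particular, $q_\alpha(0)\ge y_0+c\bar r_n$ under $P_1$.

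(a) If the assertion fails, the error is $o_P(\bar r_n)$ under both laws along a subsequence. Passing to a further subsequence, either $h/h_*$ is bounded or it tends to infinity. Work under $P_0$ in the first case and under $P_1$ in the second.

Put $\nu=nh^d$. Let $K_i$ be the kernel weights and $z_i$ the vector of monomials in $X_i/h$. Write the candidate fitted values as $y_0+\vartheta^{\mathsf T}z_i/\sqrt\nu$. By the identity of Knight (1998), the centred objective is

$$-\frac{\vartheta^{\mathsf T}}{\sqrt\nu}\sum_iK_iz_i(\alpha-\mathbb 1\{Y_i\le y_0\})+\sum_iK_i\int_0^{\vartheta^{\mathsf T}z_i/\sqrt\nu}\big(\mathbb 1\{Y_i\le y_0+u\}-\mathbb 1\{Y_i\le y_0\}\big)\,du.$$

The normalized vector in the first term has mean zero in the first case and mean $O((h_*/h)^{d/2})=o(1)$ in the second. By the central limit theorem, it has a nondegenerate centred normal limit.

The second term has variance $O(\nu^{-1/2})$. Its mean converges to a positive definite quadratic form in $\vartheta$, because the conditional density is bounded and equals $f_0$ outside a vanishing fraction of the window.

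The convexity argument of Pollard (1991) now shows that $\sqrt\nu(\tilde q-y_0)$ has a nondegenerate normal limit. In the first case, $\nu^{-1/2}\ge c\bar r_n$. In the second, $\tilde q-y_0=o_P(\bar r_n)$, although $q_\alpha(0)-y_0\ge c\bar r_n$. Each case is a contradiction.

(b) Use the same perturbation with $f_0$ standard normal and $t_0=2\omega-1$. Under both laws, $\tau_\omega\equiv y_0$. The Kullback–Leibler divergence between the two samples of pairs is at most $Cnh_*^dc_*^2\bar r_n^2=Cc_*^2$, while the targets differ by at least $c\bar r_n$. The two-point argument completes the proof. □

### A.4 Proof of Theorem 3

There are $O(\ell)$ candidates in Step 1. By Lemma 2 and Chebyshev's inequality, with probability tending to one the design event holds and all the variables $Z_b$ are at most $\ell/4$. The rounded theoretical bandwidth $b$ then passes the selection test. Comparison with it shows that the selected curves have error $O(\ell\varepsilon)$ on $[-b,b]^d$.

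Condition on the first half of the sample and the design, on this event. Fix $t$ and put $r=r_n(|t|)$.

By truncation and Proposition 2(i), the bands with $\eta_j\le\ell^2r$ contribute total error $O(\ell^3r)$. The omitted bands contribute $O(n^{-1/2})$.

For any other band, write $d_j(h)=\{\eta_j/(nh^d)\}^{1/2}$. Let $h^\circ$ be the largest power of two with $d_j(h^\circ)\ge r$. For large $n$ it is a candidate, and it satisfies $h^\circ\le b$ and $d_j(h^\circ)\le Cr$.

Let $J$ and $h_j$ be the theoretical choices of Sect. 5.1. If $j\le J$, then $h^\circ\le Ch_j$ by (6). If $j>J$, then $|\theta_j|\le Cr$. In either case, Proposition 2 and (L) bound the bias of $\tilde\theta_j(h)$ by $C\ell r$ for all candidates $h\le h^\circ$.

On these windows, $\hat W_j$ has conditional second moment $O(\eta_j)$. Bernstein's inequality gives, with probability at least $1-n^{-2}$ and simultaneously for these $j$ and $h$,

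$$|\tilde\theta_j(h)-\theta_j(0)|\le C\ell r+C\sqrt\ell\,d_j(h)\le C\ell\,d_j(h).$$

Thus $h^\circ$ passes the test, and the selected estimate has error $O(\ell^2r)$. Truncation does not increase this error.

Sum over the $O(\ell)$ bands, and use $|\hat G(t)|\le2\ell$ on the exceptional event. This proves (A.2) with an additional factor $\ell^6$. Step 4 of the upper bound in Sect. A.2 gives the result. □

### A.5 Proof of Theorem 4

Use the definitions (3) and (5) with the numbers $(s,d)$ replaced by $(1,\xi)$. Then $\varepsilon=n^{-1/(2+\xi)}$. Write $\|\cdot\|$ for the $L^2(P_X)$ norm.

*The curves.* On the first half of the sample, minimize the expectile loss over an $\varepsilon$-net of $\mathcal G$, truncated at the bound for $|e_t|$ from Lemma 1. The excess loss of a candidate $\psi$ has mean of order $\|\psi-e_t\|^2$. Its absolute value is at most $C(1+|Y|)|\psi-e_t|(X)$, so its $i$th absolute moment is at most $i!\,C^i\|\psi-e_t\|^2$ for $i\ge2$. Bernstein's inequality and a union bound give $\mathrm E\|\hat e_t-e_t\|^2\le C\varepsilon^2$ for each $|t|\le 1-\kappa$.

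*The bands.* Fix $t$ and $j\le J$. Set $\hat W_j(x,\cdot)$ to zero wherever the fitted curves entering it span more than $C_2\eta_j$, with $C_2$ large. Then $\mathrm E[|\hat W_j|\,|\,X=x]\le C\eta_j$ for all $x$.

At a modified point, some curve has error at least $\eta_j$. By (L) and Proposition 2(i), the conditional mean $\bar\theta_j$ of $\hat W_j$ therefore satisfies $\mathrm E\|\bar\theta_j-\theta_j\|^2\le C\varepsilon^2$.

In formula (2), replace the mean and the other curves by all elements of a net of $\mathcal G$ of radius $c\lambda u_j\eta_j(|t|\vee\eta_j)$. Discard choices for which a denominator $D$ falls below half its lower bound in Lemma 1. Form the linear combinations that define $\theta_j$, and truncate them at $\pm C\eta_j$.

This gives a finite set $\mathcal N_j$ containing a function within $C\lambda u_j$ of $\theta_j$. By (6),

$$\eta_j(1+\log|\mathcal N_j|)/n\le Cv_J^2.$$

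On the second half, let $\tilde\theta_j$ be the least squares fit of $\hat W_j$ over $\mathcal N_j$. The excess loss of a candidate $\psi$, relative to $\bar\theta_j$, is bounded in absolute value by $C\eta_j$. It has mean $\|\psi-\bar\theta_j\|^2$ and second moment at most $C\eta_j\|\psi-\bar\theta_j\|^2$. Bernstein's inequality and a union bound give $\mathrm E\|\tilde\theta_j-\theta_j\|^2\le Cv_J^2$.

Hence $\hat G_t=\sum_{j\le J}\tilde\theta_j$ satisfies

$$\mathrm E\|\hat G_t-F(e_t(\cdot)|\cdot)\|\le C(\log n)\,r_n(|t|)\le C(\log n)\,|t|^{-\xi/(2+\xi)}r_n(1).$$

The last bound is integrable in $t$.

*The distribution.* Put $T=1-2\kappa$. For each $x$, consider laws $\Phi$ satisfying (A2), with expectiles $e^\Phi_t$. Choose $\hat F(\cdot|x)$ to minimize, within $1/n$,

$$\int_{-T}^T\big\{|e^\Phi_t-\hat e_t(x)|+|\Phi(e_t^\Phi)-\hat G_t(x)|\big\}\,dt.$$

Restricting to a countable dense set makes this choice measurable. For any such $\Phi$,

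$$|\Phi(e_t)-F(e_t)|\le|\Phi(e_t^\Phi)-F(e_t)|+B|e_t^\Phi-e_t|.$$

The triangle inequality and the substitution $y=e_t(x)$ give $\mathrm E\,\mathcal L(\hat F,F)\le C(\log n)r_n(1)$. Now apply (4).

*Lower bound.* Let $\delta=n^{-1/\{2+\xi+(\xi-1)_+/\gamma\}}$. Put $\eta=\delta^{1/\gamma}$ if $\xi>1$ and $\eta=1$ otherwise. Returning to the original $s$ and $d$, put $h=(\delta\eta)^{1/s}$. Then $nh^d\delta^2/\eta=1$.

Start from the standard normal law and uniform design. Choose $\asymp\eta^{-1}h^{-d}$ disjointly supported translates of $c_*\delta\eta\,\phi(t/\eta)\chi(x/h)$ inside $(-T,T)\times[-1,1]^d$. As in Sect. A.2, the sum of any subset defines an admissible law.

Each translate changes the law only on its own rectangle in $(x,y)$. By (A.6), switching it on costs $O(c_*^2)$ in the Kullback–Leibler divergence of the sample.

Since $A_0$ is 1-Lipschitz, $|A(ta)-A_0(ta)|\ge(1-|t|)|g(t)|$. Also $(A-A_0)'=2(F-F_0)$. Each translate therefore changes $F$ by at least $c\delta\eta h^d$ in $L^1$ on its rectangle. Assouad's lemma (Tsybakov 2009, Sect. 2.7.2) bounds the minimax risk below by $c\delta$. □

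### A.6 Two lemmas

**Lemma 1** *Assume* (A2). *On every compact interval of levels, uniformly in $x$, the map $t\mapsto e_t(x)$ is bounded in $C^{2+\beta}$, and both $A(e_t(x)|x)$ and $\partial_te_t(x)$ lie between positive constants. Moreover, $|t^*|\le1-c$ with $c$ depending only on $\alpha$ and $B$. Under* (A4), *$|t^*|\ge c\rho$.*

*Proof* The density bound gives $A\ge1/(4B)$. Since $A$ is 1-Lipschitz, (1) gives $A(e_t)\le\sqrt B/(1-|t|)$. The inverse of $t\mapsto e_t$ is $y\mapsto(y-m)/A(y)$, and differentiation yields

$$\partial_te_t=\frac{A(e_t)}{1-tA'(e_t)}.$$

As $|A'|\le1$ and $A''=2f$, the first assertions follow.

For $q=q_\alpha(0)$, Chebyshev's inequality gives $A(q)\le C$. Also $1\mp t^*=2\mathrm E[(Y-q)_\pm|X=0]/A(q)$. By the density bound, both expectations are at least $\min(\alpha,1-\alpha)^2/(2B)$. Finally, $|t^*|=|q-m(0)|/A(q)$. □

**Lemma 2** *Assume* (A1)–(A3). *There is a design event, whose probability tends to one uniformly, on which the following hold for all powers of two $h\le1$ with $nh^d\ge(\log n)^2$.*

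(i) *The local least squares weights at $0$ reproduce polynomials of degree $p$ and satisfy $\sum_i|w_i|\le C$ and $\max_i|w_i|\le C/(nh^d)$.*

(ii) *Let $P_t$ be the Taylor polynomial of $e_t$ at $0$, of degree $\lceil s\rceil-1$. The expectile fits with bandwidth $h$ satisfy*

$$\sup_{|t|\le1-\kappa}\ \sup_{|x|\le h}|\hat e_t(x)-P_t(x)|\le Ch^s+Z_h(nh^d)^{-1/2},$$

*where $\mathrm E[Z_h^2|X_1,\dots,X_n]\le C$.*

*Proof* Let $z_i$ be the vector of monomials in $X_i/h$. Take the event that, in each half-sample, every window contains at most $Cnh^d$ points and has Gram matrix $\sum z_iz_i^{\mathsf T}\ge cnh^dI$. By (A1) and Bernstein's inequality, its probability tends to one. This gives (i).

On this event, the expectile objective is strongly convex in the coefficients, with modulus $cnh^d$. The distance from its minimizer to $P_t$ is thus at most $C/(nh^d)$ times the norm of the gradient at $P_t$. Up to sign, this gradient is $\Gamma(t)+O(nh^{d+s})$, where

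$$\Gamma(t)=\sum_{|X_i|\le h}z_i\big\{Y_i-e_t(X_i)+t|Y_i-e_t(X_i)|\big\}.$$

By (1), every summand is conditionally centred for every $t$. Its derivative in $t$ is bounded by $C(1+|Y_i|)$, and is therefore centred as well. Hence $\Gamma(0)$ and $\Gamma'(t)$ have conditional second moments $O(nh^d)$. The inequality

$$\sup_{|t|\le1-\kappa}|\Gamma(t)|\le|\Gamma(0)|+\int_{-1+\kappa}^{1-\kappa}|\Gamma'(t)|\,dt$$

proves (ii). □
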